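# The Optimal Convergence Rate of Scheduled Minibatch Momentum Methods with Statistically Efficient Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression on $M$ fixed minibatches, momentum gradient descent can contract its numerical error by Polyak's factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at every step, but its iterates are then statistically inefficient. We determine how much of this speed is compatible with efficiency. We consider all methods that compute one gradient per minibatch, keep $J$ momentum buffers, and update them linearly under an arbitrary data-independent schedule of scalar coefficients. Performance is measured in the large-minibatch limit, in the worst case over a spectral interval with condition number $\kappa$. Among methods with efficient iterates and finite noise amplification, the infimum of the convergence factor per step is exactly $q^{\min\{1,J/(M-1)\}}$. An explicit algorithm approaches this value. If the minibatches are redrawn in every epoch, the optimum is $q^{1/M}$ for every $J\ge1$. We also bound the speed of inefficient methods in terms of their excess variance and noise amplification. This bound is sharp up to absolute constants when $J\ge5$, $\kappa\ge M^2$, and the permitted amplification exceeds a fixed power of $\kappa M$.

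**KEYWORDS:** Fixed Minibatch, Lower Bound, Momentum Method, Shuffled Minibatch, Statistical Efficiency

## 1. INTRODUCTION

A regression model for a very large dataset is usually fitted by reading the data in minibatches. Two things are then asked of the algorithm. It should need few passes over the data, and its iterates should be as accurate as the ordinary least squares (OLS) estimator. These goals conflict, because a quick response to the latest minibatch also passes on that minibatch's sampling error.

Gao et al. (2021) analyzed both goals for fixed minibatch gradient descent with momentum (FMGDM). With $M$ large minibatches and the tuning of Polyak (1964), one epoch contracts the numerical error by $q^M$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is $M$ times the speed of the full-batch method. To obtain efficiency, they let the learning rate tend to zero, which gives up this speed. They therefore recommended changing the learning rate during the run. Qi et al. (2023) studied the same problem without momentum. Neither paper determines what the best schedule can achieve.

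Memory offers another remedy. Incremental aggregated gradient methods and SAGA store one gradient for each minibatch and converge to the exact minimizer (Blatt et al., 2007; Defazio et al., 2014; Gürbüzbalaban et al., 2017). SVRG and its relatives need less storage, but evaluate additional gradients (Johnson and Zhang, 2013; Raj and Stich, 2018). This leads to our question. With one gradient per minibatch, $J$ stored vectors and any schedule, how fast can a method with efficient iterates converge?

The lower bounds known to us do not answer it. Polynomial and control-theoretic arguments limit the rate of constant, periodic and general schedules (Arjevani et al., 2016; Arjevani and Shamir, 2016; Wu et al., 2024). In our setting they give at best the factor $q^M$ per epoch. The finite-sum bounds of Woodworth and Srebro (2016) use dissimilar components, whereas large random minibatches have nearly equal Hessians. Van Scoy and Lessard (2021) and Mohammadi et al. (2022) studied the trade-off between speed and noise for constant coefficients. Their noise is independent across steps, so it cannot be learned and subtracted. The batch-size results of Bollapragada et al. (2022) and Morwani et al. (2026) also concern independent sampling.

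We describe a method by its speed-up $S$, meaning that its worst-case convergence factor per epoch is $q^S$ in the large-minibatch limit. We prove three results for linear methods with data-independent scalar coefficients and finite noise amplification.

First, with fixed minibatches and efficient iterates, the supremum of $S$ is exactly $M\min\{1,J/(M-1)\}$. For FMGDM, which has one buffer, this limits $S$ to $M/(M-1)$ under every schedule. The speed found by Gao et al. is compatible with efficiency only if $J\ge M-1$.

Second, suppose that relative excess variance $\nu$ and noise amplification $\Lambda\ge M$ are allowed. For $J\ge1$, the speed-up is at most a constant times
$$
\min\Big\{M,\;J+\nu+\frac{J\log\Lambda}{\log(2+J\log\Lambda/\nu)}\Big\}.
$$
This order is attained when $J\ge5$, $\kappa\ge M^2$ and $\Lambda$ exceeds a fixed power of $\kappa M$.

Third, with shuffled minibatches and efficient iterates, the best speed-up is $1$ for every $J\ge 1$. Additional memory is therefore useful only when the minibatches are fixed.

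Throughout, efficiency refers to the iterates at which gradients are evaluated, as in Gao et al. (2021). Our bounds do not restrict a separately averaged output.

Section 2 defines the class of methods and states the results. Section 3 gives a worked example, and Section 4 discusses the scope of the theory. The proofs are in the appendices.

## 2. MOMENTUM METHODS WITH ARBITRARY SCHEDULES

### *2.1. The Model and the Class of Methods*

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c,C,C_0,C_1$ denote positive absolute constants. Consider independent and identically distributed observations
$$
Y_i=X_i^\top\theta_0+\varepsilon_i,\qquad 1\le i\le N=Mn,
$$
where $X_i\in\mathbb R^p$, and $\varepsilon_i$ is independent of $X_i$ with mean $0$ and variance $\sigma^2$. The eigenvalues of $\Sigma=E(X_iX_i^\top)$ lie in a known interval $[\mu,L]$ with $\mu>0$ and $\kappa=L/\mu>1$. Both $p$ and $M\ge2$ are fixed as $n\to\infty$.

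Each epoch visits the $M$ parts, each of size $n$, of a partition of the sample. Let $\mathcal S_k$ be the minibatch at step $k$. For *fixed* minibatches, $\mathcal S_{k+M}=\mathcal S_k$. For *shuffled* minibatches, each epoch draws a new uniformly random partition. All partitions are independent of the data.

At step $k$, the algorithm computes $g^{(k)}=n^{-1}\sum_{i\in\mathcal S_k}X_i(X_i^\top\widehat\theta^{(k)}-Y_i)$. A *method with $J$ buffers* then performs the update
$$
\big(\widehat\theta^{(k+1)}-\widehat\theta^{(k)},\,v_1^{(k+1)},\dots,v_J^{(k+1)}\big)=\big(g^{(k)},\,v_1^{(k)},\dots,v_J^{(k)}\big)\,\mathcal C_k. \tag{2.1}
$$
The buffers $v_j^{(k)}\in\mathbb R^p$ start at zero. The schedule $\mathcal C_1,\mathcal C_2,\dots$ is any deterministic sequence of real $(J+1)\times(J+1)$ matrices. It may depend on $\mu$, $L$ and $M$.

Gradient descent has $J=0$. FMGDM with arbitrary learning rates $\alpha_k$ and momentum parameters $\gamma_k$ has $J=1$, since
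$$
v^{(k+1)}=\gamma_kv^{(k)}+\alpha_kg^{(k)},\qquad \widehat\theta^{(k+1)}=\widehat\theta^{(k)}-v^{(k+1)}.
$$
Nesterov's method and gradient accumulation also have $J=1$. Cyclic SAGA can be written with $J=M$.

### *2.2. Speed, Efficiency and Noise Amplification*

Run (2.1) in one dimension with gradients $g_k=\lambda(\vartheta_k-u_k)$, where $\vartheta_k$ is the iterate and $u_k$ is an arbitrary input. We call this the *scalar recursion*. By linearity,
$$
\vartheta_k=R_k(\lambda)\vartheta_1+\sum_{j<k}T_{kj}(\lambda)u_j \tag{2.2}
$$
for real polynomials $R_k$ and $T_{kj}$, with $R_k(0)=1$. Put $T_{kj}=0$ for $j\ge k$.

Let $\Gamma_{jl}$ be the limit in probability of $|\mathcal S_j\cap\mathcal S_l|/n-1/M$. For fixed minibatches, $\Gamma_{jl}=\mathbb 1\{j\equiv l \bmod M\}-1/M$. For shuffled minibatches, $\Gamma$ is block diagonal, with one block $I_M-\mathbf 1\mathbf 1^\top/M$ for each epoch. Define
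$$
\nu_k(\lambda)=M\,\{T(\lambda)\Gamma T(\lambda)^\top\}_{kk}.
$$

**Proposition 1 (Error Decomposition).** *For each fixed $k$,*
$$
\widehat\theta^{(k)}=\widetilde\theta^{(k)}+\widehat R_k\,(\widehat\theta^{(1)}-\widehat\theta_{\rm ols}),
$$
*where $\widetilde\theta^{(k)}$ does not depend on the initial value. As $n\to\infty$, we have $\widehat R_k\to_pR_k(\Sigma)$ and*
$$
\sqrt N\,(\widetilde\theta^{(k)}-\theta_0)\to_d N_p\big(0,\ \sigma^2\Sigma^{-1}\{I_p+\nu_k(\Sigma)\}\big).
$$

Appendix A.1 contains the proof. Thus $R_k$ describes the numerical error, and $\nu_k$ is the excess variance relative to OLS. We summarize a method by three numbers, with all suprema taken over $\lambda\in[\mu,L]$:
$$
\rho=\sup_\lambda\limsup_{k\to\infty}|R_k(\lambda)|^{1/k},\qquad
\nu=\sup_\lambda\limsup_{K\to\infty}\frac1K\sum_{k\le K}\nu_k(\lambda),
$$
$$
\Lambda^2=1+\sup_\lambda\limsup_{K\to\infty}\frac1K\sum_{j<k\le K}T_{kj}(\lambda)^2 .
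$$
Here $\rho$ is the convergence factor per step, and the *speed-up* is
$$
S=M\log\rho/\log q .
$$
We call the method *efficient* if $\nu=0$. This holds whenever $\nu_k(\lambda)\to0$ for every $\lambda$, however slowly, so the definition accommodates diminishing learning rates.

The *noise amplification* $\Lambda$ measures the response to independent errors in the gradients, such as rounding errors. It is finite when such errors leave the long-run variance of the iterates bounded. In particular, it is finite for every constant or periodic schedule whose scalar recursion is asymptotically stable on $[\mu,L]$.

### *2.3. A Bound for Every Schedule*

We begin with a bound that places no restriction on the form of the schedule.

**Theorem 1 (General Speed Limit).** *Consider a method with $J\ge0$ buffers, fixed minibatches, and finite $\nu$ and $\Lambda$. Then $S\le M$. Moreover, for every $X>1$,*
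$$
S\le\frac{M}{M-1}\cdot\frac{H+\min\{H,\,X\sqrt{2M\nu}\}}{\log X}, \tag{2.3}
$$
*where $H=J\log X+(J+3)\log(2M\Lambda)+3\nu X^2$.*

The proof is given in Appendix A.2, and its idea is as follows. The sampling errors of $M-1$ consecutive minibatches are linearly independent, and $J$ buffers can cancel only $J$ combinations of them. A small excess variance therefore forces $T$ to have approximate rank $J$ in each stretch of $M-1$ steps. We show that $R_k$ then grows in the complex plane like a polynomial of degree $kJ/(M-1)$, although its actual degree may be $k-1$. This growth limits how small $R_k$ can be on $[\mu,L]$.

### *2.4. The Optimal Rate of Efficient Methods*

We next construct a method that matches Theorem 1 when $\nu=0$. Let $\nabla$ denote the full gradient at the current iterate, and call $o_k=g^{(k)}-\nabla$ the *offset* of the current minibatch. If all minibatch Hessians are equal, the offsets do not depend on the iterate. They have period $M$, and any $M$ consecutive offsets sum to zero. Subtracting stored offsets is the familiar control-variate idea behind SAGA. Our method additionally rotates the set of stored offsets, which gives $J$ full gradients in every $M-1$ steps.

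Let $1\le J\le M-1$. Say that the buffers are *ready* after step $t$ if $J-1$ of them hold $o_{t-J+1},\dots,o_{t-1}$ and the last one, the accumulator, holds $o_{t-J+1}+\dots+o_t$. The *rolling offset method* repeats a cycle of one calibration followed by $P$ rounds.

**Calibration ($M$ steps).** Discard the contents of the buffers and keep the iterate fixed. Sum the gradients in the accumulator, and store the $J-1$ gradients that precede the last one. At the last step, compute $\nabla$ as the mean of the $M$ gradients and make the buffers ready.

**Round ($M-1$ steps).**

1. For $M-J$ steps, keep the iterate fixed and add each gradient to the accumulator. At the last of these steps, set $\nabla$ equal to the total divided by $M-J$. Move by $-\alpha\nabla$, and overwrite the accumulator with $g^{(k)}-\nabla$.
2. The next $J-1$ minibatches have stored offsets. At each of them, set $\nabla=g^{(k)}-o_k$ and move by $-\alpha\nabla$.
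3. As part of the final step, replace the offset of the current minibatch by the sum of the $J$ stored offsets.

A cycle makes $PJ$ moves. As in Young (1953), their learning rates are the reciprocals of the $PJ$ Chebyshev nodes of $[\mu,L]$.

**Theorem 2 (Optimal Rate).** *Let the minibatches be fixed.*

*(a) Among efficient methods with $J$ buffers and $\Lambda<\infty$,*
$$
\inf\rho=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\min\{1,\;J/(M-1)\}}.
$$

*(b) For $1\le J\le M-1$ and $P\ge1$, the rolling offset method has $\nu_k\equiv0$, $\Lambda<\infty$ and*
$$
\rho^{\,M+P(M-1)}=\frac{2q^{PJ}}{1+q^{2PJ}}.
$$
*With probability tending to one as $n\to\infty$, its iterates converge to $\widehat\theta_{\rm ols}$ from every initial value.*

Appendix A.3 proves the theorem. Among methods with $\Lambda<\infty$, it has three consequences. Without a buffer, no efficient method has $\rho<1$. With one buffer, no efficient schedule has a factor per epoch below $q^{M/(M-1)}$, which is close to the full-batch factor $q$. Each further buffer adds exactly $M/(M-1)$ to the optimal speed-up, until the value $M$ is reached.

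### *2.5. The Gain from Tolerating Excess Variance*

One may accept some loss of efficiency in return for speed. Let $S^*(J,\nu,\Lambda)$ be the supremum of $S$ over fixed-minibatch methods with $J$ buffers, excess variance at most $\nu$ and noise amplification at most $\Lambda$. For $\nu>0$, put
$$
\Psi=J+\nu+\frac{J\log\Lambda}{\log(2+J\log\Lambda/\nu)}.
$$

**Theorem 3 (Speed, Memory and Variance).** *Let $\nu>0$.*

*(a) If $J\ge1$ and $\Lambda\ge M$, then $S^*(J,\nu,\Lambda)\le C\min\{M,\Psi\}$.*

*(b) If $J\ge5$, $\kappa\ge2$ and $\Lambda\ge(\kappa M)^{C_0}$, then $S^*(J,\nu,\Lambda)\ge c\min\{M,\sqrt\kappa,\Psi\}$.*

The proof is in Appendix A.4. Under the conditions of (b), the two bounds agree up to constants whenever $\sqrt\kappa\ge\min\{M,\Psi\}$.

Part (a) shows that the limitation of FMGDM persists when efficiency is only approximate. Suppose that a schedule has $\nu\le1$ and amplification polynomial in $\kappa M$. Then its speed-up is $O\{\log(\kappa M)/\log\log(\kappa M)\}$.

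The last term of $\Psi$ comes from methods that explore with very small moves, cancel the sampling error exactly, and magnify what remains. Such methods gain speed by becoming sensitive to rounding errors. They also show that the condition $\Lambda<\infty$ cannot be removed from Theorem 2; see the end of Appendix A.4.

### *2.6. Shuffled Minibatches*

Stored offsets are useful because the same minibatches return. The next theorem shows that nothing replaces them when the partition is redrawn.

**Theorem 4 (Shuffled Minibatches).** *With shuffled minibatches, every efficient method with $\Lambda<\infty$ satisfies $S\le1$, whatever its number of buffers. Equality is attained with one buffer.*

Appendix A.5 gives the proof. Hence, for $J\ge1$, fixing the minibatches multiplies the optimal speed-up of these methods by exactly $M\min\{1,J/(M-1)\}$.

## 3. NUMERICAL ILLUSTRATION

Table 1 follows one round of the rolling offset method with $M=4$, $J=2$ and equal Hessians. After calibration, the buffers hold $o_3$ and $o_3+o_4$. Three steps then give two full-gradient moves and leave the buffers ready again.

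**Table 1.** One round of the rolling offset method.

| Step | Minibatch | Full gradient obtained | Buffers after the step |
|---|---|---|---|
| 5 | 1 | none | $o_3$ and $o_3+o_4+g^{(5)}$ |
| 6 | 2 | $(o_3+o_4+g^{(5)}+g^{(6)})/2$ | $o_3$ and $o_2$ |
| 7 | 3 | $g^{(7)}-o_3$ | $o_2$ and $o_2+o_3$ |

Table 2 reports the number of epochs needed to reduce the numerical error by a factor of $e$, for $\kappa=10^4$ and $M=100$. The entries are evaluations of Theorems 2 and 4, not simulations. For comparison, FMGDM with Polyak's tuning needs $0.5$ epochs and is not efficient.

**Table 2.** Optimal number of epochs for efficient methods with $\Lambda<\infty$.

| Buffers $J$ | 1 | 3 | 10 | 33 | 99 |
|---|---|---|---|---|---|
| Fixed minibatches | 49.5 | 16.5 | 4.95 | 1.5 | 0.5 |
| Shuffled minibatches | 50.0 | 50.0 | 50.0 | 50.0 | 50.0 |

## 4. CONCLUDING REMARKS

Within the class (2.1), and with finite noise amplification, the optimal speed-up of efficient iterates is determined by the number of buffers and the number of minibatches. No schedule can substitute for missing buffers.

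Three restrictions delimit this conclusion. First, it concerns the iterates themselves, on average over the steps. For a convergent constant tuning of FMGDM, the $M$ gradients at the stable solution sum to zero. Its epoch average is therefore efficient to first order, in the spirit of Polyak and Juditsky (1992). Second, we allow one gradient per visit to a minibatch. A second gradient, as in SVRG, removes the offset without storing it. Third, the coefficients are scalars chosen before the data are seen.

It remains open whether data-dependent coefficients can improve on Theorem 2. We also do not know whether Theorem 3(a) is sharp for $J\le4$.

## APPENDIX A

### *Appendix A.1 Proof of Proposition 1*

Let $\widehat\Sigma_j=n^{-1}\sum_{i\in\mathcal S_j}X_iX_i^\top$. Then $g^{(j)}=\widehat\Sigma_j(\widehat\theta^{(j)}-\widehat\theta_{\rm ols})-\xi_j$, where
$$
\xi_j=\frac1n\sum_{i\in\mathcal S_j}X_i\varepsilon_i-\widehat\Sigma_j(\widehat\theta_{\rm ols}-\theta_0)
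=\frac1n\sum_{i\in\mathcal S_j}X_i\varepsilon_i-\frac1N\sum_{i=1}^NX_i\varepsilon_i+o_p(n^{-1/2}).
$$
By (2.1), the vector $\widehat\theta^{(k)}-\widehat\theta_{\rm ols}$ is linear in $\widehat\theta^{(1)}-\widehat\theta_{\rm ols}$ and the $\xi_j$. Its coefficients are polynomials in the matrices $\widehat\Sigma_j$, each of which tends to $\Sigma$ in probability. Comparison with (2.2) gives the decomposition, with $\widehat R_k\to_pR_k(\Sigma)$ and
$$
\widetilde\theta^{(k)}=\widehat\theta_{\rm ols}+\sum_{j<k}\{T_{kj}(\Sigma)\Sigma^{-1}+o_p(1)\}\xi_j .
$$
Condition on the finitely many partitions involved, and apply the central limit theorem on the cells of their common refinement. The vectors $\sqrt n\,\xi_j$ and $\sqrt N(\widehat\theta_{\rm ols}-\theta_0)$ are jointly asymptotically normal. The former have limiting covariances $\sigma^2\Gamma_{jl}\Sigma$ and are asymptotically uncorrelated with the latter. Since $N=Mn$, the stated variance follows. ∎

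### *Appendix A.2 Proof of Theorem 1*

**Step 1: reduction to a resolvent.** Fix a horizon $K$. Let $T$ be the leading $K\times K$ block of $T(L)$, truncate $\Gamma$ in the same way, and write $\mathbf R(\lambda)=(R_1(\lambda),\dots,R_K(\lambda))^\top$. For large $K$,
$$
\|T\|_F^2\le K\Lambda^2,\qquad \operatorname{tr}(T\Gamma T^\top)\le K\{\nu+o(1)\}/M. \tag{A.1}
$$
The scalar recursion does not move if $\vartheta_1=1$ and $u\equiv1$. Hence $\mathbf R(L)=\mathbf 1-T\mathbf 1$, and $\|\mathbf R(L)\|=O(K)$.

For complex $\lambda$, put $x=1-\lambda/L$. Since $\lambda\vartheta=L(\vartheta-x\vartheta)$, the recursion at $\lambda$ with zero input is the recursion at $L$ with input $u=x\vartheta$. Therefore
$$
\mathbf R(\lambda)=(I-xT)^{-1}\mathbf R(L).
$$
By Lemma 2 in Appendix B, the following implication holds for any sequence of horizons $K\to\infty$:
$$
\limsup\frac1K\log\max_{|x|\le X}\|(I-xT)^{-1}\|\le h\quad\Longrightarrow\quad S\le\frac{Mh}{\log X}. \tag{A.2}
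$$
Apply Lemma 1 with $Z=I$ and $\mathcal I=\emptyset$. By (A.1) and Jensen's inequality, we may take $h=\log X+\log(1+\Lambda)$. Letting $X\to\infty$ proves $S\le M$. This also proves (2.3) for $J\ge M-1$, so assume from now on that $J\le M-2$.

**Step 2: one window.** Take $K=1+r(M-1)$. For $1\le i\le r$, the $i$-th window consists of the $M$ steps $t,\dots,t+M-1$, where $t=1+(i-1)(M-1)$. Consecutive windows share one step. Vectors on a window are extended by zeros when necessary.

Let $F_i$ be the Frobenius norm of the rows of $T$ in the window. Let $s_i$ be the sum of the diagonal entries of $T\Gamma T^\top$ in the window. Each step lies in at most two windows, and $K\le rM$. Thus (A.1) gives
$$
\frac1r\sum_iF_i^2\le2M\Lambda^2,\qquad \frac1r\sum_is_i\le2\nu+o(1). \tag{A.3}
$$

Consider the trajectories $(\vartheta_t,\dots,\vartheta_{t+M-1})$ at $\lambda=L$ that have zero input in the window and an arbitrary state at step $t$. They form the space $\mathcal U+\operatorname{span}(f)$. Here $\mathcal U$ consists of the trajectories with $\vartheta_t=0$ and arbitrary buffers, so $\dim\mathcal U\le J$. The vector $f$ is the trajectory with $\vartheta_t=1$ and zero buffers. As in Step 1, $f=\mathbf 1-T_{[i]}\mathbf 1$, where $T_{[i]}$ is the diagonal block of $T$ on the window. Hence
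$$
f_t=1,\qquad \|f\|\le\sqrt M(1+F_i).
$$

Let $z$ be supported on the window and orthogonal to $\mathcal U$ and $f$. Put $y=T^\top z$. A column of $T$ with index $j<t$ restricts to a zero-input trajectory on the window, so $y_j=0$. A column with $j\ge t+M-1$ vanishes on the window, so again $y_j=0$. Thus $y$ is supported on $M-1$ steps with distinct minibatches, and the Cauchy–Schwarz inequality gives
$$
z^\top T\Gamma T^\top z=\|y\|^2-(\mathbf 1^\top y)^2/M\ \ge\ \|y\|^2/M. \tag{A.4}
$$
If also $z^\top T\mathbf 1=0$, the left side equals $\|y\|^2$.

**Step 3: a change of basis.** Choose an orthonormal basis $z_1,\dots,z_{M-1}$ of the vectors supported on steps $t+1,\dots,t+M-1$ such that
$$
z_l\perp\mathcal U\ \ (l>J),\qquad z_l\perp f\ \ (l>J+1),\qquad z_l\perp T\mathbf 1\ \ (l>J+2).
$$
The Gram–Schmidt procedure provides such a basis. Now replace $z_{J+1}$ by $z_{J+1}-(z_{J+1}^\top f)e_t$, where $e_t$ is the $t$-th coordinate vector. The new vector is orthogonal to both $\mathcal U$ and $f$, and its norm lies between $1$ and $\|f\|$.

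Let $Z$ have first row $e_1^\top$, followed by these $M-1$ rows for each window in turn. It is block lower triangular with orthogonal diagonal blocks, so $|\det Z|=1$. Let $\mathcal I$ index the rows with $l>J+2$. The rows of window $i$ satisfy the following bounds.

- For $l\le J$, we have $\|z_l\|+X\|z_l^\top T\|\le X(1+F_i)$.
- For $l=J+1,J+2$, (A.4) gives $\|z_l\|+X\|z_l^\top T\|\le\|z_l\|(1+X\sqrt{Ms_i})$. Since $(1+X\sqrt{Ms_i})^2\le2Me^{X^2s_i}$, the product over these rows is at most $2M^{3/2}(1+F_i)e^{X^2s_i}$. This remains true if row $J+2$ is absent.
- For $l>J+2$, the equality stated after (A.4) and orthonormality give $\sum_{l>J+2}\|z_l^\top T\|^2\le s_i$.

In the notation of Lemma 1, it follows that $B\le\sum_is_i$ and
$$
H_Z\le\sum_{i=1}^r\Big\{J\log X+(J+1)\log(1+F_i)+\log(2M^{3/2})+\tfrac32X^2s_i\Big\}.
$$
We have $1+\sqrt{2M}\Lambda\le2M\Lambda$ and $2M^{3/2}\le(2M\Lambda)^2$. Hence (A.3) and Jensen's inequality yield
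$$
H_Z\le r\{H+o(1)\},\qquad \sqrt{KB}\le r\{\sqrt{2M\nu}+o(1)\}.
$$
By Lemma 1, (A.2) applies with $h=(H+\min\{H,X\sqrt{2M\nu}\})/(M-1)$. This proves (2.3). ∎

### *Appendix A.3 Proof of Theorem 2*

**Proof of (b).** Every operation of the method is a linear map of the current gradient and $J$ buffers, so it has the form (2.1).

Consider the scalar recursion with an $M$-periodic input that sums to zero over a period. The full gradient is $\lambda\vartheta_k$, and $o_k=-\lambda u_k$. Calibration makes the buffers ready. Suppose that they are ready after step $t$. At the end of the first part of the round, the total is
$$
(M-J)\lambda\vartheta_{t+1}+\sum_{j=t-J+1}^{t+M-J}o_j=(M-J)\lambda\vartheta_{t+1}.
$$
The method therefore obtains the full gradient and stores $o_{t+M-J}=o_{t-J}$. The next $J-1$ steps have offsets $o_{t-J+1},\dots,o_{t-1}$, all of which are stored. The last operation makes the buffers ready after step $t+M-1$.

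By induction, a cycle performs $PJ$ full-gradient steps. It multiplies the iterate by $\pi(\lambda)=\prod_{l\le PJ}(1-\alpha_l\lambda)$. This is the Chebyshev polynomial of $[\mu,L]$ normalized by $\pi(0)=1$, and
$$
\max_{[\mu,L]}|\pi|=2q^{PJ}/(1+q^{2PJ})<1 .
$$
This gives the formula for $\rho$.

If $\vartheta_1=0$, every iterate is zero for every input of the above kind. The columns of $\Gamma$ are such inputs, so $\nu_k\equiv0$. The buffers are discarded at the start of each cycle. The effect of any single input therefore decays geometrically over later cycles, uniformly in $\lambda$, and $\Lambda<\infty$.

Now let $n$ be finite. If a cycle starts at $\widehat\theta_{\rm ols}$, every computed $\nabla$ is zero and the iterate does not move. Thus a cycle acts linearly on the difference between the iterate and $\widehat\theta_{\rm ols}$. There are at most $M$ such linear maps, one for each starting minibatch, and each converges in probability to $\pi(\Sigma)$. With probability tending to one they all have norm less than one, which proves convergence.

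**Proof of (a).** Set $\nu=0$ in Theorem 1 and let $X\to\infty$. This gives $S\le M\min\{1,J/(M-1)\}$. For $J\ge1$, apply (b) with $\min\{J,M-1\}$ buffers and let $P\to\infty$. For $J=0$, the method that never moves is efficient and has $\rho=1$. ∎

### *Appendix A.4 Proof of Theorem 3*

Write $G=J\log\Lambda$ and $\ell=\log(2+G/\nu)$.

**Proof of (a).** The right side of (2.3) is increasing in $\nu$ and $\Lambda$. The assumptions give $(J+3)\log(2M\Lambda)\le12G$. Taking $X^2=2+G/\nu$, we obtain
$$
S\le\frac{4H}{\log X}\le4J+\frac{8(15G+6\nu)}{\ell}\le C\Psi .
$$
Together with $S\le M$, this proves (a).

**Proof of (b).** We describe the method through its scalar recursion. Choose positive integers $Q\le J-4$ and $b\le\sqrt\kappa$ with $Qb\le M$. Divide the epoch into $Q$ consecutive *segments*, each made of $b$ consecutive *groups*. Every group contains at least $M/(2Qb)$ minibatches.

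**Step 1: a polynomial.** Put $z=\lambda/L=\sin^2\phi$, with $0<\phi\le\pi/2$. Define $p_0=1$, $p_1=1-z$ and $p_{i+1}=(1-z)(2p_i-p_{i-1})$. Then $p_i=\cos^i\phi\,\cos(i\phi)$. Let
$$
\psi(z)=1-\frac1b\sum_{i=1}^bp_i=\sum_{i=1}^b\psi_iz^i .
$$
The recurrence gives $\sum_i|\psi_i|\le6^b$. We also have $(2b)^{-1}\sum_{i\le b}\sin^2(i\phi)\le\psi\le2$.

If $b\phi\le\pi/2$, then $\sin(i\phi)\ge2i\phi/\pi$, so $\psi\ge b^2\phi^2/15$. If $b\phi>\pi/2$, then
$$
\sum_{i\le b}\sin^2(i\phi)=\frac{2b+1}4-\frac{\sin\{(2b+1)\phi\}}{4\sin\phi}\ge\frac b4,
$$
so $\psi\ge1/8$. Since $\phi^2\ge1/\kappa$ and $b^2\le\kappa$, both cases give
$$
b^2/(15\kappa)\le\psi\le2\qquad\text{for }\lambda\in[\mu,L]. \tag{A.5}
$$

**Step 2: one segment.** A segment starts from a base point $y$. During group $i$, for $0\le i<b$, the iterate stays at $x_i$, where $x_0=y$. The mean gradient of that group is $h_i=\lambda(x_i-\bar u_i)$, where $\bar u_i$ is the mean input. The segment returns an output $D=\sum_ic_ih_i$. Put $A=1+L\sum_i|c_i|$. We use one of two rules.

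*Rule 1, with $0<\eta\le1/2$.* Set $x_{i+1}=y+\eta h_i/L$ and
$$
D=L^{-1}\sum_{i=0}^{b-1}\psi_{i+1}\eta^{-i}(h_i-h_{i-1}),\qquad h_{-1}=0 .
$$
With zero input, $x_i=y\sum_{j\le i}(\eta z)^j$, so $D=\psi y$. We have $A\le(12/\eta)^b$. The coefficients of the $\bar u_j$ in $x_i$ have squared sum at most $\sum_{j\ge1}\eta^{2j}\le2\eta^2$.

*Rule 2.* Use Nesterov's recursion with unit momentum:
$$
w_0=y,\qquad w_{i+1}=x_i-h_i/L,\qquad x_{i+1}=2w_{i+1}-w_i,\qquad D=y-\frac1b\sum_{i=1}^bw_i .
$$
With zero input, $w_i=p_iy$, so again $D=\psi y$. Since $y-w_i=\sum_{j<i}(i-j)h_j/L$, we have $A\le1+b^2$. The coefficient of $\bar u_{i-1-j}$ in $w_i$ is $\sin\phi\,\cos^j\phi\,\sin\{(j+1)\phi\}$. These coefficients have squared sum at most $1$, so those in $x_i$ have squared sum at most $9$.

Under either rule, the coefficient of $y$ in $x_i$ is at most $3$ in absolute value. Also, $D=\psi y+O$, where $O$ depends only on the inputs.

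**Step 3: the method.** Put $\delta=b/(6\sqrt\kappa)$, $\gamma=(1-\delta)^2$ and $P=\lceil24/\delta^2\rceil$. Repeat the following cycle of $P+2$ epochs, discarding the buffers at its start.

In the first epoch, stay at the base point $y_0$ and compute the mean gradient. In the second epoch, run every segment from $y_0$ with that mean gradient subtracted from each $h_i$. Store the $Q$ outputs, denoted by $\widehat O$. In the remaining $P$ epochs, run the segments as in Step 2. After each one, update the base point by
$$
y_{l+1}=y_l+\gamma(y_l-y_{l-1})-(D-\widehat O)/2,\qquad y_{-1}=y_0, \tag{A.6}
$$
using the stored output of that segment.

The stored outputs occupy $Q$ buffers. Four more hold the current group sum, $x_i-y$, $w_i-y$, and the increment in (A.6) as it accumulates. The last of these holds the mean gradient during the first two epochs. Hence $J$ buffers suffice.

**Step 4: speed and variance.** For a periodic input with zero sum, the mean gradient is $\lambda y_0$. Therefore $\widehat O=O$ and $D-\widehat O=\psi y_l$.

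By (A.5), $\delta^2\le\psi/2\le1$, so both characteristic roots of (A.6) have modulus $1-\delta$. The response of (A.6) to a unit impulse is at most $(l+1)(1-\delta)^l$ after $l$ further updates, and $|y_l|\le(2l+1)(1-\delta)^l|y_0|$. For $l=PQ$, we have $2l+1\le l^2\delta^2/8\le e^{l\delta/2}$. A cycle thus multiplies the base point by a factor of modulus at most $e^{-PQ\delta/2}\le1/2$. As $\log(1/q)\le7/\sqrt\kappa$ for $\kappa\ge2$,
$$
S\ge\frac{PQ\delta}{2(P+2)\log(1/q)}\ge\frac{Qb}{168}. \tag{A.7}
$$

The quantity $\nu_k/M$ is the variance of $\vartheta_k$ when $\vartheta_1=0$ and the input is centered with covariance $\Gamma$. Such an input is periodic with zero sum, so all base points are zero. Within an epoch $\Gamma\preceq I$, so the group means have covariance at most $(2Qb/M)I$. Step 2 now gives
$$
\nu_k\le4Qb\eta^2\ \ \text{(Rule 1)},\qquad \nu_k\le18Qb\ \ \text{(Rule 2)}. \tag{A.8}
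$$
If $b=1$, every iterate is a base point and $\nu_k=0$.

**Step 5: amplification.** Apply a unit input at a single step, starting from zero. In any segment, the vector of group inputs then has norm at most one. This includes an input in the first epoch, which acts as an input $-1/M$ on every group of the second epoch.

By Step 2, these inputs change each $x_i$ by at most $3$ and each $h_i$ by at most $4L$. Hence $|D-\widehat O-\psi y_l|\le8A$ throughout the cycle, and its base points are at most $CA(PQ)^2$ in absolute value. Each later cycle at least halves the base point. Its iterates exceed its starting value by a factor of at most $CPQ$.

It follows that $|T_{kj}|\le CA(PQ)^32^{-s}$, where $s$ is the number of complete cycles between steps $j$ and $k$. A cycle has $M(P+2)$ steps, with $P\le C\kappa$ and $Q\le M$. The amplification is therefore at most $A(\kappa M)^{C_1}$. Taking $C_0=2C_1+6$, it is at most $\Lambda$ whenever $A\le\sqrt\Lambda$. Rule 2 always meets this condition.

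**Step 6: choice of parameters.** Let $M'=\min\{M,\sqrt\kappa\}$. We use (A.7) and (A.8) for each term of $\Psi$.

- Rule 2 with $b=1$ and $Q=\min\{J-4,M\}$ gives $S\ge c\min\{M',J\}$.
- If $\nu\ge18$, Rule 2 with $Q=1$ and $b=\lfloor\min\{M',\nu/18\}\rfloor$ gives $S\ge c\min\{M',\nu\}$. If $\nu<18$, the first choice already gives this bound.
- Take Rule 1 with $\eta=e^{-\ell/2}/2$, $Q=J-4$ and $b=\lfloor J^{-1}\min\{M',G/(12\ell)\}\rfloor$. If $b\ge1$, then $\nu_k\le Qbe^{-\ell}\le\nu$ and $\log A\le6b\ell\le\frac12\log\Lambda$. Hence $S\ge c\min\{M',G/\ell\}$. If $b=0$, the first choice already gives this bound.

The best of these choices has $S\ge c\min\{M',\Psi\}$. ∎

*Necessity of finite amplification.* Use Rule 1 with $Q=1$ and $b=\lfloor M'\rfloor$, and halve $\eta$ after every cycle. Step 4 is unchanged. This method has five buffers, $\nu=0$ and $S\ge\lfloor M'\rfloor/168$. For large $M'$, it exceeds the speed-up $5M/(M-1)$ of Theorem 2.

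### *Appendix A.5 Proof of Theorem 4*

Step 1 of Appendix A.2 does not use the form of $\Gamma$, so (A.1) and (A.2) remain valid. Take $K=rM$. The matrix $\Gamma$ is now an orthogonal projection with a kernel of dimension $r$. Hence $T(I-\Gamma)$ has rank at most $r$.

Choose an orthogonal matrix $Z$ whose last $K-r$ rows satisfy $z^\top T(I-\Gamma)=0$, and let $\mathcal I$ index those rows. Efficiency gives $B\le\|T\Gamma\|_F^2=o(K)$. The first $r$ rows satisfy $\sum\|z^\top T\|^2\le K\Lambda^2$, so
$$
H_Z\le r\{\log X+\log(1+\sqrt M\Lambda)\}+o(K).
$$
Lemma 1 and (A.2) yield $S\le1+\log(1+\sqrt M\Lambda)/\log X$. Letting $X\to\infty$ proves $S\le1$.

For equality, keep the iterate fixed during each epoch. Multiply the buffer by $\gamma$ at the start of the epoch, add $\alpha g^{(k)}/M$ at each step, and subtract the buffer from the iterate at the end. This is the full-batch momentum method, so $\nu_k\equiv0$. With $\alpha=4/(\sqrt L+\sqrt\mu)^2$ and $\gamma=q^2$, its characteristic roots have modulus $q$ for every $\lambda\in[\mu,L]$. Thus $\Lambda<\infty$ and $S=1$. ∎

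## APPENDIX B

The first lemma adapts the determinant argument behind the resolvent inequality of Carleman (1921). The second is a form of the Bernstein–Walsh inequality; see Ransford (1995) for the potential theory.

**Lemma 1.** *Let $T$ be a real, strictly lower triangular $K\times K$ matrix, and let $X\ge1$. Let $Z$ be a real matrix with $|\det Z|=1$ whose rows $z_k^\top$ have norm at least one. Suppose that $\|z_k\|=1$ for $k\in\mathcal I$. Put*
$$
B=\sum_{k\in\mathcal I}\|z_k^\top T\|^2,\qquad H_Z=\sum_{k\notin\mathcal I}\log\big(\|z_k\|+X\|z_k^\top T\|\big)+\frac{X^2B}2 .
$$
*Then, for every complex $x$ with $|x|\le X$,*
$$
\|(I-xT)^{-1}\|\le2K^2\exp\big(H_Z+\min\{H_Z,X\sqrt{KB}\}\big).
$$

*Proof.* The matrix $W=Z(I-xT)$ has $|\det W|=1$. For $k\notin\mathcal I$, its $k$-th row has norm at most $\beta_k=\|z_k\|+X\|z_k^\top T\|$. For $k\in\mathcal I$, the squared norm of that row is $1-2\operatorname{Re}(x)\,z_k^\top Tz_k+|x|^2\|z_k^\top T\|^2$. Its norm is therefore at most
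$$
\beta_k=\exp\big\{-\operatorname{Re}(x)\,z_k^\top Tz_k+X^2\|z_k^\top T\|^2/2\big\}.
$$
This $\beta_k$ is at least $e^{-1/2}$, because $|z_k^\top Tz_k|\le\|z_k^\top T\|$. Thus $\|z_k\|\le2\beta_k$ for every $k$.

Let $\tau=\sum_{k\in\mathcal I}z_k^\top Tz_k$, so that $\prod_k\beta_k=\exp(H_Z-\tau\operatorname{Re}x)$. Hadamard's inequality gives $\prod_k\beta_k\ge1$. Taking $x=\pm X$ shows that $X|\tau|\le H_Z$. The Cauchy–Schwarz inequality also gives $|\tau|\le\sqrt{KB}$.

By Cramer's rule and Hadamard's inequality, every entry in column $k$ of $W^{-1}$ has modulus at most $\prod_{j\ne k}\beta_j$. Since $(I-xT)^{-1}=\sum_k(W^{-1}e_k)z_k^\top$, its norm is at most $2K^{3/2}\prod_j\beta_j$. The two bounds on $\tau$ complete the proof. ∎

**Lemma 2.** *Let $X>1$ and $h<\infty$. Suppose that, along some sequence $K\to\infty$,*
$$
\limsup K^{-1}\log\max_{|\lambda-L|\le XL}|R_K(\lambda)|\le h .
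$$
*Then $\rho\ge q^{\,h/\log X}$.*

*Proof.* Define $\lambda(w)$ by
$$
1-\frac{\lambda(w)}L=\frac{q(1+w)^2}{(1+q)^2w}.
$$
This map sends the unit circle onto $[\mu,L]$, and $\lambda(1/q)=0$. On the annulus $1\le|w|\le X/q$,
$$
\Big|1-\frac{\lambda(w)}L\Big|\le\frac{(q+X)^2}{(1+q)^2X}\le X .
$$
The function $U_K(w)=K^{-1}\log|R_K(\lambda(w))|$ is subharmonic for $w\ne0$. It is at most $h+o(1)$ on the annulus, and $U_K(1/q)=0$.

Let $\omega$ be the harmonic measure of the annulus seen from $1/q$. The outer circle has mass $a=\log(1/q)/\log(X/q)$, so
$$
0\le\int_{|w|=1}U_K\,d\omega+a\{h+o(1)\}.
$$
On the unit circle, $\limsup_KU_K\le\log\rho$ pointwise. The $U_K$ are uniformly bounded above, so Fatou's lemma gives $0\le(1-a)\log\rho+ah$. Since $a/(1-a)=\log(1/q)/\log X$, this is the claim. ∎

## REFERENCES

Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. (2016). On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17. arXiv:1503.06833.

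Arjevani, Y. and Shamir, O. (2016). On the iteration complexity of oblivious first-order optimization algorithms. In *International Conference on Machine Learning*.

Blatt, D., Hero, A. O., and Gauchman, H. (2007). A convergent incremental gradient method with a constant step size. *SIAM Journal on Optimization*, 18.

Bollapragada, R., Chen, T., and Ward, R. (2022). On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

Carleman, T. (1921). Zur Theorie der linearen Integralgleichungen. *Mathematische Zeitschrift*, 9.

Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems*.

Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021). An asymptotic analysis of minibatch-based momentum methods for linear regression models. arXiv:2111.01507.

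Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P. A. (2017). On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 27.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*.

Mohammadi, H., Razaviyayn, M., and Jovanović, M. R. (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.

Morwani, D., Meterez, A., Nair, P., and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30.

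Qi, H., Wang, F., and Wang, H. (2023). Statistical analysis of fixed mini-batch gradient descent estimator. arXiv:2304.06564.

Raj, A. and Stich, S. U. (2018). k-SVRG: Variance reduction for large scale optimization. arXiv preprint.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Van Scoy, B. and Lessard, L. (2021). The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*.

Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. (2024). Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32.
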